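# A Sharp Speed Limit for Extension Feedback in Adaptive Observers for Affine Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— An adaptive observer for affine systems was recently redesigned by feeding the regressor extension back into the regressor filter. We determine how much this feedback can accelerate the decay of the filtered state error. Suppose that the normalized coefficients have $k\ge2$ bounded derivatives and the output matrix has uniformly full row rank. If the feedback achieves a half-life $\tau\ge1$, then plain output injection achieves $O(\tau^{2+1/(k-1)})$. This exponent is optimal for every $k$. In a planar example with a sinusoidal input of small amplitude $\eta$ and unknown offset, a resonant tuning gives parameter convergence at rate $\eta/3$. Every stabilizing static gain that is uniformly stable over all inputs has worst-case rate at most $4\eta^2$. For periodic lossless systems with observability level $\mu$, a suitably designed regressor gives a rate of order $\sqrt\mu$ per period.**

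***Index Terms*—Adaptive observers, affine systems, dynamic regressors, performance limitations.**

## I. INTRODUCTION

The adaptive observers of Kreisselmeier [1] and Zhang [2] reduce parameter estimation to a linear regression that is perturbed by a filtered state error. Generalized parameter estimation-based observers [3], [4] remove this perturbation by integrating a state transition matrix, at the price of additional states and resets. Tavan [5] instead combined the observer of [2] with dynamic regressor extension and mixing [6], and fed the extension back into the regressor filter. This feedback is meant to compensate for the missing transition matrix. Convergence is established in [5], but the benefit of the feedback is not quantified.

In this note, we show that the benefit can be large, and we find its limit.

- For coefficients with $k\ge2$ bounded derivatives and an output matrix of uniformly full row rank, the best half-life without feedback is at most of order $\max\{1,\tau\}^{2+1/(k-1)}$, where $\tau$ is the half-life with feedback. The bound is uniform in the feedback gain, the regressor and the dimensions (Proposition 1).
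- For a plant with two states and one parameter, the observer of [5] improves the parameter convergence rate from order $\eta^2$ to order $\eta$. The comparison is with static gains that are uniformly stable over all inputs, at the worst input offset (Propositions 2 and 3). Rescaling this example shows that the exponent above is optimal (Proposition 4).
- For every periodic lossless system with full row rank output and observability level $\mu$, some regressor replaces the classical rate $\mu$ by $\sqrt\mu$ (Proposition 5).

The closest result without feedback is due to Chitour, Mason and Prandi [7]. They show that the worst decay rate of $\dot x=-S(t)x$, with $S\ge0$ and $aI\le\int_t^{t+T}S\le bI$, is at most a constant times $a/((1+b^2)T)$. Square-root limits on acceleration by auxiliary variables are known for lifts of reversible Markov chains [8] and diffusions [9]. Those results concern time-homogeneous dynamics. Here the coupling is time-varying and arbitrarily strong, and the sharp exponent depends on smoothness.

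Our example uses the resonance mechanism of tuned absorbers and resonant shunts [10]. The addition of angles in Proposition 5 is modelled on Grover's search [11].

*Notation*: $|\cdot|$ and $\|\cdot\|$ are the Euclidean norm and its induced norm. The adjugate of $\Phi$ is $\mathrm{adj}[\Phi]$, which equals 1 for scalar $\Phi$. The constant $K$ may change from line to line.

## II. PROBLEM STATEMENT

Consider the system

$$\dot x=\mathcal A(u,y)x+\Omega(u,y)\theta+b(u,y),\qquad y=\mathcal C(u)x+\Psi(u)\theta,\tag{1}$$

with $x\in\mathbb R^n$ and unknown constant $\theta\in\mathbb R^p$. Given a gain $\Gamma(u,y)$, put $\Lambda=\mathcal A-\Gamma\mathcal C$ and $\Xi=\mathcal C\Upsilon+\Psi$. The observer of [5] is

$$\dot\Upsilon=\Lambda\Upsilon+\Omega-\Gamma\Psi-\rho P^{-1}\mathcal C^\top\Xi\Phi,\tag{2}$$

$$\dot{\hat z}=\Lambda\hat z+\Gamma y+b+\rho P^{-1}\mathcal C^\top\Xi\mathcal Y,\tag{3}$$

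$$\dot\Phi=-\kappa\Phi+\Xi^\top\Xi,\qquad \dot{\mathcal Y}=-\kappa\mathcal Y+\Xi^\top(y-\mathcal C\hat z),\tag{4}$$

$$\dot{\hat\theta}=\lambda\,\mathrm{adj}[\Phi]\,(\mathcal Y-\Phi\hat\theta),\qquad \hat x=\hat z+\Upsilon\hat\theta,\tag{5}$$

where $\kappa,\lambda>0$ and $\Phi(0)\ge0$. The cases $\rho=0$ and $\rho>0$ are Propositions 1 and 2 of [5], respectively.

The errors $\bar z=x-\Upsilon\theta-\hat z$, $\epsilon=\mathcal Y-\Phi\theta$ and $\bar\theta=\theta-\hat\theta$ obey

$$\dot{\bar z}=\Lambda\bar z-\rho P^{-1}\mathcal C^\top\Xi\epsilon,\qquad \dot\epsilon=\Xi^\top\mathcal C\bar z-\kappa\epsilon,\tag{6}$$

$$\dot{\bar\theta}=-\lambda\det[\Phi]\,\bar\theta-\lambda\,\mathrm{adj}[\Phi]\,\epsilon.\tag{7}$$

We fix a trajectory defined for all $t\ge0$ and regard the coefficients as functions of time. The following is the quadratic dissipation hypothesis in Assumptions 2 and 4 of [5].

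*Assumption 1* $P=\sigma R^\top R$, where $\sigma>0$ is constant and $R(t)$ is continuously differentiable, bounded and boundedly invertible. Moreover,

$$\dot P+P\Lambda+\Lambda^\top P\le-2\mathcal C^\top\mathcal C.\tag{8}$$

Define

$$\zeta=R\bar z,\quad w=\sqrt{\rho/\sigma}\,\epsilon,\quad G=\sqrt{\rho/\sigma}\,\Xi,\quad L=(\dot R+R\Lambda)R^{-1},\quad D=\mathcal CR^{-1}.$$

Then $L+L^\top\le0$, and (6) becomes

$$\dot\zeta=L\zeta-D^\top Gw,\qquad \dot w=G^\top D\zeta-\kappa w.\tag{9}$$

In particular, $|\zeta|^2+|w|^2$ is nonincreasing.

Since the observer is never reset, a state error may appear at any time. We define the *half-life* $\tau_F$ as the infimum of those $T$ for which, for every $s\ge0$, all solutions of (9) with $w(s)=0$ satisfy

$$|\zeta(t)|\le\tfrac12|\zeta(s)|\qquad\text{for all }t\ge s+T.$$

Taking instead $\rho=0$ and the gain $\Gamma+g\sigma P^{-1}\mathcal C^\top$, with a constant $g\ge0$, gives

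$$\dot\zeta=(L-gD^\top D)\zeta.\tag{10}$$

Let $\tau_g$ be the half-life of (10), defined in the same way, and let $\tau_S=\inf_g\tau_g$. The problem is to determine how much smaller than $\tau_S$ the half-life $\tau_F$ can be.

## III. SPEED LIMIT

*Assumption 2* For some integer $k\ge1$ and some $M\ge1$, we have $L\in C^{k-1}$ and $D\in C^k$. These functions and their derivatives up to the stated orders are bounded by $M$, and $DD^\top\ge M^{-2}I$.

No bound is imposed on $G$.

*Proposition 1* Suppose that Assumptions 1 and 2 hold with $k\ge2$. There is a constant $K$, depending only on $k$ and $M$, such that for every regressor and all $\rho,\kappa,\lambda>0$,

$$\tau_S\le K\max\{1,\tau_F\}^{2+\frac1{k-1}}.\tag{11}$$

*Proof 1* All constants in this proof depend only on $k$ and $M$. We may assume that $\tau_F$ is finite. Fix $T>\tau_F$ with $T\ge1$, a gain $g\ge1$, and an interval $J=[s,s+T]$.

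Let $Z$ be the transition matrix of (10). For a unit vector $q_1$, put $q(t)=Z(s+T,t)^\top q_1$ and $h=Dq$. Then $\dot q=-L^\top q+gD^\top h$, so $\frac d{dt}|q|^2\ge2g|h|^2$. Hence

$$|q|\le1\ \text{ on }J,\qquad 2g\int_J|h|^2\le\delta:=1-|q(s)|^2.\tag{12}$$

We shall bound $\delta$ from below.

Take the solution of (9) with $\zeta(s)=q(s)$ and $w(s)=0$. It satisfies $|\zeta|\le1$ and $|\zeta(s+T)|\le1/2$. Put $m=D^\top(DD^\top)^{-1}h$. Since $D(q-m)=0$, the feedback cancels in

$$\frac d{dt}\big[(q-m)^\top\zeta\big]=(gD^\top h-\dot m-L^\top m)^\top\zeta .$$

Integrate over $J$ and use $\sup_J|h|\le\int_J(|h|+|\dot h|)$ for the boundary terms containing $m$. This gives

$$\tfrac12-\delta\le K\int_J\big(g|h|+|\dot h|\big).\tag{13}$$

To estimate $\dot h$, we use the interpolation inequality

$$\ell\sup_{J'}|\dot f|\le K\Big(\ell^{-1}\int_{J'}|f|+\ell^k\sup_{J'}|f^{(k)}|\Big)\tag{14}$$

on an interval $J'$ of length $\ell$. For scalar $f$, it follows by subtracting the Taylor polynomial of degree $k-1$ and using equivalence of norms on polynomials. The vector case follows by testing against unit vectors.

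Divide $J$ into equal intervals $J'$ of length $\ell\in[1/(2g),1/g]$. On each of them, put $H=g\int_{J'}|h|$, and let $q_0$ solve $\dot q_0=-L^\top q_0$ with $q_0=q$ at the right endpoint. This equation is nonexpansive in backward time, so $|q_0|\le1$ and $|q-q_0|\le MH$. Thus $h_0=Dq_0$ satisfies

$$|h_0^{(k)}|\le K,\qquad \ell^{-1}\int_{J'}|h_0|\le(2+M^2)H.$$

Moreover,

$$\dot h-\dot h_0=(\dot D-DL^\top)(q-q_0)+gDD^\top h,$$

so $\int_{J'}|\dot h-\dot h_0|\le KH$. Applying (14) to $h_0$ and summing over at most $2gT$ intervals, we obtain

$$\int_J|\dot h|\le K\Big(g\int_J|h|+Tg^{1-k}\Big).\tag{15}$$

By (12), both $g\int_J|h|$ and $\delta$ are at most $\sqrt{gT\delta}$. Therefore (13) and (15) give, for some $K_1\ge1$,

$$\tfrac12\le K_1\big(\sqrt{gT\delta}+Tg^{1-k}\big).$$

Choose $g=(4K_1T)^{1/(k-1)}$. Then $\delta\ge1/(16K_1^2gT)$. Since $q_1$ and $s$ were arbitrary,

$$\|Z(s+T,s)\|^2\le1-\frac1{16K_1^2gT}\qquad\text{for all }s\ge0.$$

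Thus $\lceil16K_1^2gT\ln4\rceil$ consecutive intervals halve every solution of (10), and $\tau_g\le KgT^2$. Letting $T$ decrease to $\max\{1,\tau_F\}$ proves (11). □

*Remark 1* When $w(s)=0$, the energy inequality gives $|\epsilon(t)|\le\sqrt{\sigma/\rho}\,|\zeta(s)|$. A large $\rho$ therefore reduces the amplitude of $\epsilon$, as anticipated in [5, Remark 3]. The constraint (11) on the duration of the state error, however, does not involve $\rho$.

*Remark 2* The proof uses only that the feedback acts in the range of $D^\top$ and causes no overshoot. Suppose that any feedback in this range, even a nonlinear or noncausal one, halves every error within time $T\ge1$ with overshoot factor at most $B\ge1$. Replacing $K_1$ by $BK_1$ gives $\tau_S\le K(BT)^{2+1/(k-1)}$.

## IV. DESIGN PROCEDURE

Let $c(u)=(\cos u,\sin u)^\top$ and $c_\perp(u)=(-\sin u,\cos u)^\top$. Consider

$$\dot x=c(u)\theta,\qquad y=c(u)^\top x.\tag{16}$$

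This describes a vehicle with measured heading $u$ and unknown speed $\theta$, which measures its along-track position relative to a beacon. The heading is

$$u(t)=u_0+\alpha(t),\qquad \alpha(t)=\eta\sin t,\qquad 0<\eta\le\tfrac1{10}.\tag{17}$$

The designer knows $\eta$ and the frequency, but chooses the gains without knowing $u_0$.

We first treat $\rho=0$. Along the trajectory $x=0$, $\theta=0$, the state error satisfies

$$\dot{\bar z}=-\Gamma(u,0)c(u)^\top\bar z.\tag{18}$$

Call a locally Lipschitz gain *admissible* if, for some $B$, all solutions of (18) under all piecewise continuous inputs satisfy $|\bar z(t)|\le B|\bar z(0)|$. This holds, for instance, if (8) holds for all $u$ with a constant $P$. Exponential stability cannot be required for all inputs, because $x$ is unobservable when $u$ is constant.

*Proposition 2* Let $\rho=0$. For every admissible gain there is an offset $u_0$ with the following properties along (17).

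(a) The solution of (18) starting at $c_\perp(u_0)$ satisfies $|\bar z(t)|\ge e^{-4\eta^2t}$.

(b) Suppose that (18) is exponentially stable along this input, and take $x=0$, $\theta=0$. There is a $\hat z(0)$ such that, for all $\kappa,\lambda>0$ and all remaining initial conditions,

$$\limsup_{t\to\infty}\,t^{-1}\ln|\bar\theta(t)|\ge-4\eta^2 .$$

*Proof 2* We use the classical invariant norm construction [12]. Let $N(z)$ be the supremum of $|\bar z(t)|$ over all times and inputs, with $\bar z(0)=z$. This is a norm, and it is nonincreasing along (18).

Rescale $N$ so that its maximum on the unit circle is 1. Choose $u_0$ so that the maximum is attained at $z_0=c_\perp(u_0)$. A subgradient of $N$ at $z_0$ has length at most 1 and inner product 1 with $z_0$, so it equals $z_0$. Hence

$$z_0^\top z\le N(z)\le|z|.$$

Freeze $u\in[u_0-\eta,u_0+\eta]$. Boundedness of the solutions of (18) forces $\Gamma=0$ or $c^\top\Gamma>0$. In the second case, write $\Gamma=|\Gamma|c(u+\beta)$ with $|\beta|<\pi/2$. For each real $s$, the solution starting at $c_\perp(u)+s\Gamma$ tends to $c_\perp(u)$. Therefore

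$$\cos\beta=\min_s|c_\perp(u)+s\Gamma|\ge N(c_\perp(u))\ge\cos\eta ,$$

and $|\beta|\le\eta$. If $\Gamma=0$, put $\beta=0$.

Now apply (17) and write $\bar z=r\,c_\perp(u_0+\chi)$. Then

$$\dot\chi=|\Gamma|\sin(\alpha-\chi)\cos(\alpha+\beta-\chi),\qquad \dot r/r=-\tan(\alpha+\beta-\chi)\,\dot\chi .$$

The interval $|\chi|\le\eta$ is invariant, and in it $\chi$ moves towards $\alpha$. Thus $\frac d{dt}|\alpha-\chi|\le|\dot\alpha|-|\dot\chi|$ almost everywhere, which gives $\int_0^t|\dot\chi|\le|\chi(0)|+\eta t$. Since $\tan3\eta\le4\eta$,

$$r(t)\ge r(0)\exp\big(-4\eta|\chi(0)|-4\eta^2t\big).\tag{19}$$

This proves (a).

The period map of $\chi$ has a fixed point in $[-\eta,\eta]$. By (19), it gives a nonzero solution with $\bar z(t+2\pi)=\varrho\,\bar z(t)$ and $\varrho\ge e^{-8\pi\eta^2}$. Choose $\hat z(0)=-\bar z(0)$. By exponential stability, $\Upsilon$ approaches a periodic solution $\Upsilon_*$ of (2), and $\Phi$ is bounded. Put $\Xi_*=c^\top\Upsilon_*$.

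Suppose that (b) fails. Let $\varphi$ be smooth and compactly supported in $(0,2\pi)$, and put $\varphi_j(t)=\varphi(t-2\pi j)$. By (6) and (7), we have $\Xi c^\top\bar z=\dot\epsilon+\kappa\epsilon$ and $\epsilon=-\dot{\bar\theta}/\lambda-\Phi\bar\theta$. Two integrations by parts give

$$\int\varphi_j\,\Xi c^\top\bar z=\int\bar\theta\,\Big[\frac{\kappa\dot\varphi_j-\ddot\varphi_j}{\lambda}-\Phi(\kappa\varphi_j-\dot\varphi_j)\Big]=o(\varrho^j).$$

Dividing by $\varrho^j$ and letting $j\to\infty$ shows that $\Xi_*\,c^\top\bar z\equiv0$.

If $c^\top\bar z\equiv0$, then $\bar z$ is a nonzero constant orthogonal to every $c(u(t))$, which is impossible. Hence $\Xi_*$ vanishes on an interval. There $\dot\Upsilon_*=c$, the component $c_\perp^\top\Upsilon_*$ is constant, and

$$0=\dot\Xi_*=1+\dot\alpha\,c_\perp^\top\Upsilon_*.$$

This makes $\dot\alpha$ constant on an interval, a contradiction. □

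*Remark 3* If $\Gamma$ is a nonnegative multiple of $c$, then $\beta=0$ and (19) holds for every $u_0$. The multiple may also vary with time.

We now tune the feedback to resonate with the input. With $\nu=\eta/(1+\eta^2)$, take

$$\Gamma=\eta c,\quad P=\frac I\eta,\quad \kappa=\eta,\quad \lambda=1,\quad \rho=\frac1{\eta\nu^2},\quad \Upsilon(0)=0,\quad \Phi(0)=\frac{\nu^2}\eta.\tag{20}$$

Assumption 1 holds with $R=I$, and then $G=\Xi/\nu$ and $w=\epsilon/\nu$.

*Proposition 3* Consider (16)–(17).

(a) There are absolute constants $K,\eta_0>0$ such that, for $\eta\le\eta_0$ and every $u_0$, the tuning (20) gives $|\Upsilon|\le K\eta$, $\Phi\ge\eta/2$ and

$$|(\bar z,w,\bar\theta)(t)|\le Ke^{-\eta(t-s)/3}\,|(\bar z,w,\bar\theta)(s)|,\qquad t\ge s\ge0.\tag{21}$$

In particular, $\tau_F\le K/\eta$.

(b) For every constant $P>0$ and every gain satisfying (8) for all $u,y$, there is an offset $u_0$ such that $\tau_F\ge1/(4\eta)$ for all $\rho,\kappa>0$. This remains true for arbitrary $p$, $\Omega$ and $\Psi$. If $P$ is a multiple of $I$, every offset has this property.

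*Proof 3* All constants in this proof are absolute. We begin with the nonlinear regressor dynamics. Put

$$v_1=G-1,\qquad v_2=c_\perp^\top\Upsilon/\nu+\alpha,\qquad v_3=\eta\Phi/\nu^2-1 .$$

Since $1/\nu=\eta+1/\eta$, equations (2) and (4) become

$$\begin{aligned}\dot v_1&=-\eta v_1-(v_1+v_3+v_1v_3)/\eta+\dot\alpha v_2-\alpha\dot\alpha,\\ \dot v_2&=-\dot\alpha v_1,\\ \dot v_3&=\eta(2v_1+v_1^2-v_3).\end{aligned}\tag{22}$$

Let $W=v_1^2+v_2^2+v_3^2/(2\eta^2)$, so that $W(0)=1$. Using $v_3\ge-1$ and $2|\alpha\dot\alpha|\le\eta^2$, we get

$$\dot W=-2\eta v_1^2-\frac{(2+v_3)v_1^2+v_3^2}{\eta}-2\alpha\dot\alpha v_1\le-\frac{v_1^2+v_3^2}{2\eta}+\frac{\eta^5}2.\tag{23}$$

Let $t_j=\pi/2+j\pi$ and $J_j=[t_j,t_{j+1}]$. Suppose that $W(t_{j+1})\ge W(t_j)$. Then (23) gives $\int_{J_j}(v_1^2+v_3^2)\le\pi\eta^6$. Multiply the first equation of (22) by $\cos t$ and integrate by parts. The boundary terms vanish, leaving

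$$\eta\int_{J_j}v_2\cos^2t\,dt=O(\eta^2).$$

Since $v_2$ varies by $O(\eta^4)$ on $J_j$, it is $O(\eta)$ there. At some point of $J_j$ we also have $v_1^2+v_3^2\le\eta^6$, and hence $W=O(\eta^2)$. By (23), $W(t_{j+1})=O(\eta^2)$.

Thus, in all cases, $W(t_{j+1})\le\max\{W(t_j),K\eta^2\}$. For small $\eta$, this and (23) give $W\le2$ for all time. The bounds on $\Upsilon$ and $\Phi$ follow.

Integrating (23) now yields $\int_s^tv_1^2\le4\eta+\eta^6(t-s)$. For any $\delta\ge\eta^2$, the inequality $|v_1|\le v_1^2/(2\delta\eta)+\delta\eta/2$ then gives

$$\int_s^t|v_1|\le\frac2\delta+\delta\eta(t-s).\tag{24}$$

Next consider the errors. Put $a=c_\perp^\top\bar z$ and $\psi=(c^\top\bar z+iw)e^{-it}$. Then (9) reads

$$\dot\psi=-\eta\psi+iv_1\psi+\frac\eta2(1+e^{-2it})a,\qquad \dot a=-\frac\eta2\,\mathrm{Re}\big[(1+e^{2it})\psi\big].$$

The vector $\xi=(\mathrm{Re}\,\psi,a,\mathrm{Im}\,\psi)$ has the same length as $(\bar z,w)$ and satisfies

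$$\dot\xi=\big[\eta A_0+\eta A_1(t)+v_1A_2\big]\xi,\qquad A_0=\begin{pmatrix}-1&\frac12&0\\-\frac12&0&0\\0&0&-1\end{pmatrix}.$$

Here $A_1$ is periodic with zero mean, $A_2$ is constant, and neither depends on $\eta$. The eigenvalues of $A_0$ are $-\frac12,-\frac12,-1$, so $\|e^{A_0t}\|\le Ke^{-2t/5}$.

For small $\eta$, the substitution $\xi=(I+\eta\int_0^tA_1)\xi'$ is uniformly invertible and gives $\dot\xi'=[\eta A_0+O(\eta^2+|v_1|)]\xi'$. By Gronwall's inequality,

$$|\xi(t)|\le K\exp\Big(-\frac{2\eta}5(t-s)+K\int_s^t(\eta^2+|v_1|)\Big)|\xi(s)|.$$

Choose $\delta$ in (24), and then $\eta_0$, sufficiently small. We obtain $|\xi(t)|\le Ke^{-\eta(t-s)/3}|\xi(s)|$. Finally, $\dot{\bar\theta}=-\Phi\bar\theta-\nu w$, with $\Phi\ge\eta/2$ and $\nu\le\eta$. Variation of constants proves (21).

For (b), inequality (8) gives $(z^\top P\Gamma)(c^\top z)\ge0$ for all $z$, so $P\Gamma$ is parallel to $c$. Take $R=P^{1/2}$. Then $\dot\zeta$ is parallel to $D^\top=P^{-1/2}c$.

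Choose $c_\perp(u_0)$ to be an eigenvector for the largest eigenvalue of $P$. The angle between $D^\top$ and $c(u_0)$ is then $\arctan(d\tan\alpha)$ for some $d\in(0,1]$. Its derivative has modulus at most $\eta/\cos^2\eta\le2\eta$.

Let $q(t)$ be a continuous unit normal to $D^\top(t)$, and start from $\zeta(0)=q(0)$, $w(0)=0$. Then $\frac d{dt}(q^\top\zeta)=\dot q^\top\zeta\ge-2\eta$. Hence $|\zeta(t)|\ge1-2\eta t$, which proves (b). □

*Remark 4* If $\mathcal Y(0)=\Phi(0)\hat\theta(0)$, then $|w(0)|\le|\bar\theta(0)|$. Since $x-\hat x=\bar z+\Upsilon\bar\theta$, the physical errors $(x-\hat x,\bar\theta)$ also decay at rate $\eta/3$, with an absolute overshoot constant.

*Proposition 4* For every $k\ge2$, there is a family of systems and observers satisfying Assumptions 1 and 2, with $M$ depending only on $k$, along which $\tau_F\to\infty$ and

$$\tau_S\ge K^{-1}\tau_F^{\,2+\frac1{k-1}}.$$

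For $k=1$, there is such a family with $\tau_F$ bounded and $\tau_S\to\infty$.

*Proof 4* Let $\omega=\eta^{-1/k}$ and drive (16) by $u=\eta\sin\omega t$. In (20), multiply $\Gamma$, $P^{-1}$ and $\kappa$ by $\omega$, multiply $\rho$ by $\omega^3$, and divide $\Phi(0)$ by $\omega^3$.

Substitution shows that the new filters are $\Upsilon(\omega t)/\omega$ and $\Phi(\omega t)/\omega^3$. The new coupling is $\omega G(\omega t)$, so (9) runs $\omega$ times faster.

We have $D=c(u)^\top$, $L=-\eta\omega\,cc^\top$ and $|u^{(j)}|\le\eta\omega^j\le1$ for $1\le j\le k$. Thus $M$ depends only on $k$. Proposition 3 and Remark 3 give

$$\tfrac14\omega^{k-1}\le\tau_F\le K\omega^{k-1},\qquad \tau_S\ge\frac{\ln2}{4\eta^2\omega}=\frac{\ln2}4\,\omega^{2k-1}.$$

Letting $\eta\to0$ proves both claims. □

## V. REGRESSOR REDESIGN PROCEDURE

The acceleration extends beyond the planar example when the regressor can be chosen.

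*Assumption 3* The matrices $\mathcal A(t)=-\mathcal A(t)^\top$ and $\mathcal C(t)$ are continuously differentiable and $T$-periodic. The matrix $\mathcal C$ has full row rank and $\|\mathcal C\|\le1$. For some $\mu\in(0,1]$, the solution of $\dot Q=\mathcal AQ$, $Q(0)=I$, satisfies

$$\int_0^TQ^\top\mathcal C^\top\mathcal CQ\,dt\ge\mu TI .$$

*Proposition 5* Suppose that Assumption 3 holds, and let $p=n$ and $\Psi=0$. There exist a continuous periodic $\Omega(t)$, a tuning satisfying Assumption 1 with $R=I$, and initial values $\Upsilon(0),\Phi(0)$, such that $\Upsilon$ is bounded, $\Phi$ is uniformly positive definite, and

$$|(\bar z,w)(t)|\le K\exp\Big(-\frac{\sqrt\mu\,(t-s)}{KT}\Big)|(\bar z,w)(s)|,\qquad t\ge s\ge0,\tag{25}$$

with an absolute constant $K$.

*Proof 5* We first steer the error to zero without overshoot. We then realize this motion by a lossless coupling, and finally add damping.

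Let $g=1/T$, and let $Y$ be the transition matrix of $\mathcal A-g\mathcal C^\top\mathcal C$. Variation of constants gives $\|\mathcal CQz\|_{\mathcal L_2}\le2\|\mathcal CY(\cdot,0)z\|_{\mathcal L_2}$ on $[0,T]$. Hence

$$|z|^2-|Y(T,0)z|^2=2g\|\mathcal CY(\cdot,0)z\|_{\mathcal L_2}^2\ge\frac\mu2|z|^2.\tag{26}$$

We can therefore write $Y(T,0)=Q_1(\cos\Theta)Q_2^\top$, where $Q_1,Q_2$ are orthogonal and $\Theta$ is diagonal, with entries $\vartheta_i\in[\vartheta,\pi/2)$ and $\vartheta=\sqrt{\mu/2}$. The matrix $B(t)=\sqrt{2g}\,Y(T,t)\mathcal C^\top(t)$ satisfies

$$\int_0^TBB^\top=I-Y(T,0)Y(T,0)^\top=Q_1(\sin^2\Theta)Q_1^\top.$$

Given $\phi\in[0,\pi/2]$, define

$$S=\mathrm{diag}\big(\min\{\sin\phi,\ \cos\phi\cot\vartheta_i\}\big),\qquad N=-B^\top Q_1(\sin\Theta)^{-1}SQ_2^\top .$$

Then $\int_0^TN^\top N=Q_2S^2Q_2^\top\le(\sin^2\phi)I$. Starting from $X(0)=(\cos\phi)I$, solve

$$\dot X=\mathcal AX+\mathcal C^\top U\tag{27}$$

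with $U=\sqrt{2g}\,N-g\mathcal CX$. Completing the square gives $\frac d{dt}|Xz|^2\le|Nz|^2$, so $\|X\|\le1$ on $[0,T]$. Moreover,

$$X(T)=Q_1(\cos\phi\cos\Theta-S\sin\Theta)Q_2^\top$$

has singular values $\max\{0,\cos(\phi+\vartheta_i)\}$.

Multiplication on the right by a contraction extends this construction to any initial matrix of norm at most $\cos\phi$. Each period thus advances $\phi$ by $\vartheta$, until it reaches $\pi/2$. With $\ell=\lceil\pi/(2\vartheta)\rceil$, we obtain a solution $(X_*,U_*)$ of (27) such that

$$X_*(0)=I,\qquad \|X_*\|\le1,\qquad X_*(\ell T)=0.$$

Now consider the undamped system

$$\dot\zeta=\mathcal A\zeta-\mathcal C^\top G_0w,\qquad \dot w=G_0^\top\mathcal C\zeta.\tag{28}$$

Its transition matrix is orthogonal. Denote its first block column by $(X,E)$. On $[0,T]$, take $G_0=\delta\,\mathcal CQ$. For small $\delta>0$, the matrix

$$E(T)=\delta\int_0^TQ^\top\mathcal C^\top\mathcal CQ\,dt+O(\delta^3)$$

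is invertible. Hence $X_1=X(T)$ has norm less than 1.

Put $T_1=(\ell+1)T\le5T/\sqrt\mu$. On $[T,T_1]$, set

$$X=X_*(t-T)X_1,\qquad U=U_*(t-T)X_1,\qquad \dot E=-E^{-\top}U^\top\mathcal CX.$$

These equations preserve $X^\top X+E^\top E=I$. Since $\|X\|\le\|X_1\|<1$, both $E$ and $E^{-1}$ remain bounded. The choice $G_0=-UE^{-1}$ makes $(X,E)$ a solution of (28).

As $X(T_1)=0$, the orthogonal transition over $[0,T_1]$ exchanges the values of $|\zeta|$ and $|w|$. Set $G_0=0$ on $(T_1,2T_1)$ and extend it with period $2T_1$. Every unit solution of (28) then satisfies

$$\int_\Pi|w|^2=T_1,\qquad \Pi=[T_1,2T_1]\cup[3T_1,4T_1].$$

Choose a smooth $2T_1$-periodic $G$ with $\int_0^{4T_1}\|G-G_0\|\le1/8$, and take

$$\kappa=\frac1{32T_1},\qquad \Gamma=\kappa\mathcal C^\top,\qquad P=\frac I\kappa,\qquad \rho=\frac1\kappa.$$

Both (9) and (28) are nonexpansive, and their coefficient matrices differ by at most $\kappa+\|G-G_0\|$. Solutions with the same unit initial value therefore differ by at most $1/4$ on $[0,4T_1]$.

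It follows that a unit initial value in (9) gives $\int_\Pi|w|^2\ge T_1(1-\sqrt2/4)^2\ge T_1/4$. The squared norm of the solution drops by at least $2\kappa T_1/4=1/64$ over $[0,4T_1]$. Periodicity and nonexpansiveness give (25).

It remains to generate $G$ by the observer. Let $\Phi$ be the periodic solution of $\dot\Phi=-\kappa\Phi+G^\top G$, and put

$$\Upsilon=\mathcal C^\top(\mathcal C\mathcal C^\top)^{-1}G,\qquad \Omega=\dot\Upsilon-\Lambda\Upsilon+\mathcal C^\top G\Phi .$$

Then (2) and the first equation of (4) hold with $\Xi=G$.

If $\Phi$ were singular at some time, then $Ga\equiv0$ for some unit vector $a$, and $(0,e^{-\kappa t}a)$ would solve (9). At $T_1$, this solution has $|w|=e^{-1/32}>1/4$, whereas the corresponding solution of (28) has $w=0$. This contradicts the comparison above. Thus the periodic matrix $\Phi$ is uniformly positive definite. □

*Remark 5* Without feedback, (26) gives the classical rate of order $\mu/T$. The pair $(\mathcal A,\mathcal C)$ in (16)–(17) has $\mu\sim\eta^2/2$. Hence, when $P$ is a multiple of $I$, Remark 3 and Proposition 3(b) show that the half-lives $T/\mu$ without feedback and $T/\sqrt\mu$ with feedback are both of optimal worst-case order. Proposition 5 is an attainability result: its regressor is computed offline, and a prescribed regressor need not give the same acceleration.

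## VI. CONCLUSION

Feedback from the regressor extension can improve the convergence rate of an adaptive observer by an unbounded factor, without adding states. Under a uniform rank condition and with $k\ge2$ bounded derivatives, it can reduce a long half-life $\tau_S$ of the filtered state error to order $\tau_S^{(k-1)/(2k-1)}$, and no further. This limit is relative to the given Lyapunov function and does not exclude faster observers built on a different one. The resonant tuning requires the input frequency, and whether it can be adapted online with the same guarantee is left open.
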